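\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}

\title{Talagrand's Inequality for \\ Soft Wavelet Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider soft thresholding, with deterministic thresholds, in an
orthonormal basis of bounded, compactly supported wavelets. The noise
samples are independent and bounded. We prove that the estimate
satisfies Talagrand's inequality: every convex Lipschitz function of it
is {\it subgaussian about its mean}, with a constant that does not
depend on the number of samples, the signal or the thresholds. The same
holds for translation-invariant denoising. The proof gives a bound for an
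arbitrary linear transform, in terms of a localization parameter, and the
dependence on this parameter is optimal. The inequality fails for hard
thresholding and for general orthonormal bases. For the Euclidean error
of soft thresholding, however, we prove such a bound in every
orthonormal basis.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A {\it signal} $f\colon[0,1]\to\R$ is sampled at $n=2^J$ equally spaced
points, and each sample is corrupted by {\it noise}. One observes
$y_i=f_i+e_i$ for $1\le i\le n$. We also write $f$, $e$, $y$ for the
corresponding vectors, and $|\cdot|$ for the Euclidean norm.

\medskip

The {\bf wavelet shrinkage algorithm} of Donoho and Johnstone \cite{DJ}
estimates $f$ in three steps. \\
(Step 1) \ Multiply $y$ by the orthogonal matrix $W$ of the discrete
wavelet transform. \\
(Step 2) \ Apply to the $k$th coefficient the {\it soft thresholding}
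function $s\mapsto{\rm sgn}(s)(|s|-\lambda_k)_+$, where $\lambda_k\ge0$.
\\
(Step 3) \ Multiply by $W^T$. The result is the estimate $\tilde y$.

The {\it translation-invariant} version \cite{CD} shifts $y$ cyclically,
runs the algorithm, shifts back, and averages over the $n$ shifts.

\medskip

Averkamp and Houdr\'e \cite{AH1}, \cite{AH2} studied the expected error of
$\tilde y$ for non-Gaussian noise. Hong and Birget \cite{HB} studied its
deviations, for H\"older signals and bounded independent noise. They
apply Talagrand's convex distance to the noise coefficients $We$, and bound
the mean square error and the maximal square error by a multiple of
$(\frac{\log n}{n})^{2\alpha/(1+2\alpha)}$, with probability
$1-9/n^{1+\delta}$. Such bounds are one-sided, and hold up to a constant
factor. They do not say how far the error strays from its own expectation.

Talagrand's inequality \cite{Talagrand} answers that question for convex
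Lipschitz functions of $e$, and hence of $We$. Does it still hold
{\it after} the coefficients have been thresholded? In other words, does
the error of $\tilde y$, in any norm, fluctuate as little as the error of
a linear estimate?

For Gaussian noise it does, because $\tilde y$ is a Lipschitz function of
$e$. This was used for all convex penalties by van de Geer and Wainwright
\cite{GW} and by Bellec and Tsybakov \cite{BT}. The argument is not
available for bounded noise. The error is not a convex function of $e$, and
a 1-Lipschitz function of $n$ random signs can have fluctuations of order
$n^{1/4}$ (see \cite{LT}, chapter 1). The indirect method of Chatterjee
\cite{Chatterjee}, carried beyond the Gaussian case in \cite{GW}, is tied
to the quadratic loss, and gives fluctuations that grow with the size of
the error. One can also use the convex distance after replacing the entries
of $W$ by their absolute values, but for Haar wavelets this loses a factor
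$\sqrt{\log n}$. We know of no earlier bound that is independent of $n$.

{\bf Assumptions:} \ The $e_i$ are independent, with values in
$[-\frac b2,\frac b2]$; their distributions may differ. The thresholds do
not depend on the data. The wavelets are orthonormal, bounded and compactly
supported, as specified in subsection 2.1. Nothing is assumed about $f$.

Our main result is the following.

\medskip

\noindent {\bf Theorem.} \
{\em Let $\tilde y$ be the soft shrinkage estimate, or its
translation-invariant version. There is $c>0$, depending only on the wavelet
system, such that for every convex 1-Lipschitz function
$\Phi\colon\R^n\to\R$ and all $t>0$,
$$\PP\left(\,|\Phi(\tilde y)-\E\,\Phi(\tilde y)|\ge bt\,\right)
\ \le\ 2\exp(-ct^2).$$
In particular, the root mean square error
$\mathcal E=\big(\frac1n\sum_{i}(\tilde y_i-f_i)^2\big)^{1/2}$ satisfies
$$\PP\left(\,|\mathcal E-\E\,\mathcal E|\ge \frac{bt}{\sqrt n}\,\right)
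\ \le\ 2\exp(-ct^2).$$
}

Already for a linear $\Phi$ and zero thresholds the scale $b$ cannot be
improved. For mean zero noise, a signal with H\"older-type coefficient
decay and a threshold of order $b\sqrt{\log n}$, we deduce that the maximal
error fluctuates on a scale that is $\sqrt{\log n}$ times smaller than the
bound of \cite{HB} for that error (Theorem \ref{max}).

The theorem is a case of a bound for an arbitrary matrix $W$ and for all
Lipschitz shrinkage rules whose derivative has bounded variation (Theorem
\ref{general}). In section 4 we show that this bound depends on $W$ in an
optimal way, and that the theorem is false for general orthonormal bases.
We also show that its consequence for $\mathcal E$, centered at a median,
holds in every orthonormal basis, for a different reason. Our numerical
constants are large, and we have not tried to reduce them.

%%%%%%%%%%%%%%%%%%%%%%%%%
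\section{Preliminaries}

Throughout, log is the logarithm to base 2 and ln is the natural logarithm.

\subsection{Wavelets}

Let $\varphi_{j,k}$, $\psi_{j,k}$ ($j\ge J_0$) be the scaling functions and
wavelets of an orthonormal multiresolution of $L^2[0,1]$, with $2^j$ of each
at level $j$. We require the following, with constants independent of $j$
and $k$.

\smallskip

\noindent $\bullet$ \ The functions of level $j$ are bounded by
$O(2^{j/2})$, and each is supported in an interval (mod 1) of length
$O(2^{-j})$.

\smallskip

\noindent $\bullet$ \ An interval of length $2^{-j}$ meets $O(1)$ of these
supports.

\smallskip

\noindent The Haar wavelets, the periodized Daubechies wavelets and the
interval wavelets of \cite{CDV} have these properties. The matrix $W$ has
the rows $(\langle\psi_{j,k},\varphi_{J,i}\rangle)_i$ for $J_0\le j<J$,
and the rows $(\langle\varphi_{J_0,k},\varphi_{J,i}\rangle)_i$. We count
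the latter as rows of level $J_0$.

For any $K\times n$ matrix $W=(w_{ki})$ with rows $w_k$, let $\|W\|$ be the
operator norm, and define the {\it localization parameter}
$$\kappa(W)\ =\ \max_{1\le i\le n}\ \sum_{k:\ w_{ki}\ne0}
\|w_k\|_\infty\,|w_k| .$$

\begin{lem}\label{wav}
There is a constant $C_\varphi$, depending only on the wavelet system, such
that the wavelet matrix $W$ has the following properties.

\smallskip

\noindent (W1) \ The entries in rows of level $j$ have absolute value at
most $C_\varphi2^{(j-J)/2}$. Each column has at most $C_\varphi$ nonzero
entries in these rows.

\smallskip

\noindent (W2) \ $\kappa(W)\le(1+\sqrt2)\,C_\varphi^2$. For the Haar
wavelets, $\kappa(W)\le1+\sqrt2$.

\smallskip

\noindent (W3) \ Let $P$ be the cyclic shift, and let $\widehat W$ be the
$n^2\times n$ matrix obtained by stacking the matrices $n^{-1/2}WP^s$,
$0\le s<n$. Then $\|\widehat W\|=1$ and $\kappa(\widehat W)\le\kappa(W)$.
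\end{lem}

\noindent The proof is in the Appendix.

\subsection{Shrinkage rules}

We call $\eta\colon\R\to\R$ a {\it rule of variation at most $V$} if
\begin{equation}\label{rule}
\eta(s)=c_0+c_1s+\int(|s-a|-|a|)\,\rho(da),\qquad |c_1|+\|\rho\|\le V,
\end{equation}
where $\rho$ is a signed measure with total variation $\|\rho\|$. Such a
rule is $V$-Lipschitz, and its translates are again rules of variation at
most $V$. Every Lipschitz function whose derivative has bounded variation is
of this form, with $\rho=\eta''/2$.

Soft thresholding equals $s+\frac12|s-\lambda|-\frac12|s+\lambda|$, so it has
variation at most 2 for every $\lambda$. Firm shrinkage \cite{GB} with
thresholds $\lambda$ and $2\lambda$, and the garrote
$(1-\lambda^2/s^2)_+\,s$, have variation at most 4.

\subsection{Two theorems from probability theory}

\begin{thm}\label{BE}
(Berry, Esseen; see \cite{Shevtsova} for the constant.) Let $U$ be a sum of
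independent random variables $U_i$, with total variance $v>0$. The
distribution function of $U$ differs from that of the normal law with the
same mean and variance by at most $v^{-3/2}\sum_i\E|U_i-\E U_i|^3$.
\end{thm}

\begin{lem}\label{anti}
If, in addition, each $U_i$ lies in an interval of length 1, then for all
$a\in\R$,
$$\E\,\frac1{1+(U-a)^2}\ \le\ \frac4{\sqrt v}.$$
\end{lem}

\noindent This lemma is also proved in the Appendix. The next theorem is
needed only in subsection 4.2. For $x\in\R^n$ and $A\subseteq\R^n$, the
{\it convex distance} is
$$d_T(x,A)=\sup_{|\beta|=1}\ \inf_{x'\in A}\ \sum_i|\beta_i|\,
I(x_i\ne x_i').$$

\begin{thm}\label{tal}
(Talagrand \cite{Talagrand}, Theorem 4.1.1.) Let $A$ and $B$ be Borel sets
with $d_T(x,A)\ge t$ for all $x\in B$. Then
$\mu(A)\,\mu(B)\le\exp(-t^2/4)$ for every product probability measure $\mu$.
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deviation bound for $\Phi(\tilde y)$}

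Let $W$ be any $K\times n$ matrix, let $\eta_1,\ldots,\eta_K$ be rules of
variation at most $V$, and put
$$Z(x)=\big(\eta_k(\langle w_k,x\rangle)\big)_{1\le k\le K}.$$
By rescaling we may assume $b=V=1$, and we do so up to the proof of Theorem
\ref{general}. Let $\mu=\mu_1\times\cdots\times\mu_n$ be the law of $e$, and
let $\sigma_i^2\le\frac14$ be the variance of $\mu_i$. Let $\nu$ be a
probability measure with a bounded positive density with respect to $\mu$,
and let $H=\int\ln(d\nu/d\mu)\,d\nu$ be its relative entropy. We proceed as
follows.
\begin{itemize}
\item We couple $\nu$ and $\mu$, one sample at a time.
\item We bound the effect of this coupling on one corner of one rule.
\item We sum over the rows of $W$, and choose for $\nu$ an exponential tilt
of $\mu$.
\end{itemize}
The coupling and the first inequality of Lemma \ref{coupling} are due to
Marton \cite{Marton}; see also Samson \cite{Samson}. The last step is the
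usual passage from a transport inequality to concentration \cite{BG}, for
the barycentric cost of \cite{GRST}. The new step is the second one. It
rests on a balance. Samples of small variance can only be moved at a high
cost in entropy, while samples of large variance make it unlikely that a
coefficient lies near a corner.

\subsection{The coupling}

We construct $Y$ with law $\nu$ and $Y'$ with law $\mu$. Let $\F_i$ be
generated by $(Y_l,Y_l')_{l\le i}$. Let $p_i$ be the density, with respect
to $\mu_i$, of the conditional law under $\nu$ of the $i$th coordinate
given that the earlier ones are $Y_1,\ldots,Y_{i-1}$. Given $\F_{i-1}$,
with probability $\int\min(1,p_i)\,d\mu_i$ we take $Y_i=Y_i'$, drawn from the
normalized measure $\min(1,p_i)\mu_i$. Otherwise we draw $Y_i$ and $Y_i'$
independently from the normalized measures $(p_i-1)_+\mu_i$ and
$(1-p_i)_+\mu_i$. Then:

\smallskip

\noindent (C1) \ $(Y'_l)_{l>i}$ is independent of $\F_i$, and the law of
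$(Y_l)_{l>i}$ given $\F_i$ depends only on $Y_1,\ldots,Y_i$.

\smallskip

\noindent (C2) \ $h_i=\int p_i\ln p_i\,d\mu_i$ is a nonnegative function of
$Y_1,\ldots,Y_{i-1}$, and $\sum_i\E h_i=H$ by the chain rule for entropy.

\smallskip

We need the coupling in both directions. From now on $(x,x')$ stands for
either $(Y,Y')$ or $(Y',Y)$. Let $\G_i$ be generated by the whole vector $x$
and by $x_1',\ldots,x_i'$. Put
$$\xi_i=x_i'-x_i,\qquad \hat\xi_i=\E[\,\xi_i\mid\G_{i-1}],\qquad
q_i=\E[\,|\xi_i|\mid\G_{i-1}].$$
By (C1), the law of $x_i'$ given $\G_{i-1}$ is its law given $\F_{i-1}$ and
$x_i$. Hence $q_i$ is $\F_i$-measurable. When $x=Y$ this law depends only on
$Y_1,\ldots,Y_i$, so in that case $\hat\xi$ is a function of $x$.

\begin{lem}\label{coupling}
In both directions,
$$\E[q_i^2\mid\F_{i-1}]\le2h_i,\qquad
\E[q_i\mid\F_{i-1}]\le\sigma_i\sqrt{2h_i}+2h_i .$$
\end{lem}

\noindent {\bf Proof:} Taylor's formula at 1 gives
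$p\ln p-p+1\ge(p-1)^2/(2\max(1,p))$, so
\begin{equation}\label{chi}
\int\frac{(p_i-1)^2}{\max(1,p_i)}\,d\mu_i\ \le\ 2h_i .
\end{equation}
Since $|\xi_i|\le1$, we have $q_i\le\PP(x_i'\ne x_i\mid\G_{i-1})$. This
probability equals $(1-1/p_i(Y_i))_+$ when $x=Y$, and $(1-p_i(Y_i'))_+$ when
$x=Y'$. Its conditional second moment is the part of the integral
(\ref{chi}) over $\{p_i>1\}$, respectively over $\{p_i<1\}$. This proves the
first inequality.

Let $m_i$ be the mean of $\mu_i$, and let
$L=\int|s-m_i|\,|p_i(s)-1|\,\mu_i(ds)$. When $Y_i\ne Y_i'$ we use
$|\xi_i|\le|Y_i-m_i|+|Y_i'-m_i|$, and find $\E[q_i\mid\F_{i-1}]\le L$. By
Cauchy--Schwarz, (\ref{chi}), and $|s-m_i|\le1$,
$$L^2\ \le\ 2h_i\int(s-m_i)^2\max(1,p_i)\,d\mu_i\ \le\ 2h_i(\sigma_i^2+L).$$
Hence $L\le\sigma_i\sqrt{2h_i}+2h_i$. \ \ \ $\Box$

\subsection{The effect on one coefficient}

A bar will denote conditional expectation given $x$. For $w\in\R^n$ put
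$$U=\langle w,Y'\rangle,\qquad S=\langle w,\xi-\hat\xi\rangle .$$
The terms of $S$ are martingale differences for $(\G_i)$, so $\bar S=0$.
In the two directions we have
\begin{equation}\label{cases}
\begin{array}{lll}
x=Y: & \bar U=\langle w,x+\hat\xi\rangle, & U=\bar U+S;\\[2pt]
x=Y': & \bar U=\langle w,x\rangle, & U=\bar U .
\end{array}
\end{equation}

\begin{lem}\label{corner}
For $a\in\R$ let $\Delta=\E\big[\,|\bar U+S-a|-|\bar U-a|\ \big|\ x\big]$.
In both directions,
$$\E\Delta^2\ \le\ 756\,\|w\|_\infty\,|w|\,H_w,\qquad
\mbox{where }\ H_w=\sum_{i:\ w_i\ne0}\E h_i .$$
\end{lem}

\noindent {\bf Proof:} By homogeneity we may assume $\|w\|_\infty=1$. Let
$N=\sum_i|w_i|q_i$ and $D=|\bar U-a|$. We have
$$\E[\,|S|\mid x]\le2\bar N,\qquad \E[S^2\mid x]\le\bar N .$$
The second bound uses the orthogonality of martingale differences and
$w_i^2\xi_i^2\le|w_i||\xi_i|$. For real $z$ and $s$,
$$0\ \le\ |z+s|-|z|-{\rm sgn}(z)s\ \le\ 2(|s|-|z|)_+\ \le\
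\min\Big(2|s|,\ \frac{s^2}{2|z|}\Big).$$
Take $z=\bar U-a$ and $s=S$. Since $\bar S=0$, we obtain
$0\le\Delta\le\min(4\bar N,\,2\sqrt{\bar N},\,\bar N/2D)$. Therefore
$$\Delta^2\le21\,\gamma\,\bar N^2,\qquad\mbox{where }\
\gamma=\frac1{1+\bar N+D^2}.$$
Let $g(u)=1/(1+(u-a)^2)$. By (\ref{cases}),
$\E[(U-a)^2\mid x]\le D^2+\bar N$. So Jensen's inequality gives
\begin{equation}\label{jensen}
\gamma\ \le\ \E[g(U)\mid x].
\end{equation}

By Lemma \ref{coupling}, $N\le N_1+N_2+N_3$, where
$$N_1=\Big|\sum_i|w_i|\big(q_i-\E[q_i\mid\F_{i-1}]\big)\Big|,\quad
N_2=\sum_i|w_i|\sigma_i\sqrt{2h_i},\quad
N_3=2\sum_{i:\,w_i\ne0}h_i .$$
Hence $\bar N\le\bar N_1+\bar N_2+\min(\bar N,\bar N_3)$. Since
$\gamma\le1$ and $\gamma\bar N\le1$, it follows that
\begin{equation}\label{three}
\Delta^2\ \le\ 63\,\big(\bar N_1^2+\gamma\bar N_2^2+\bar N_3\big).
\end{equation}
The sum in $N_1$ is a martingale for $(\F_i)$, so
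$\E\bar N_1^2\le\E N_1^2\le2H_w$ by Lemma \ref{coupling}. Also
$\E\bar N_3=2H_w$.

For the middle term we claim that
$$\E[\gamma\bar N_2^2]\ \le\ \E[\gamma N_2^2]\ \le\ \E[g(U)N_2^2].$$
The first inequality is Jensen's, since $\gamma$ is a function of $x$. The
second follows from (\ref{jensen}), because in each direction one of the two
factors is a function of $x$. Indeed, when $x=Y$ this is true of $N_2$, by
(C2), and when $x=Y'$ it is true of $g(U)$.

Let $v_i=\sum_{l\ge i}w_l^2\sigma_l^2$. In the following sums $i$ runs over
the indices with $w_i\sigma_i\ne0$. We have
$$\sum_i\frac{w_i^2\sigma_i^2}{\sqrt{v_i}}\ =\
\sum_i\frac{v_i-v_{i+1}}{\sqrt{v_i}}\ \le\ 2\sqrt{v_1}\ \le\ |w|.$$
So $N_2^2\le2|w|\sum_ih_i\sqrt{v_i}$ by Cauchy--Schwarz. Now $h_i$ is
$\F_{i-1}$-measurable. By (C1), given $\F_{i-1}$ the variable $U$ is a
constant plus the independent sum $\sum_{l\ge i}w_lY_l'$, of variance $v_i$.
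Lemma \ref{anti} gives $\E[g(U)\mid\F_{i-1}]\le4/\sqrt{v_i}$. Thus
$$\E[g(U)N_2^2]\ \le\ 8\,|w|\,H_w .$$
As $|w|\ge1$, (\ref{three}) yields
$\E\Delta^2\le63(4+8|w|)H_w\le756\,|w|\,H_w$. \ \ \ $\Box$

\begin{lem}\label{transport}
In both directions,
$$\E\,\big|\,\E[Z(x')\mid x]-Z(x)\big|^2\ \le\
800\,\big(\|W\|^2+\kappa(W)\big)\,H .$$
\end{lem}

\noindent {\bf Proof:} Let $U_k$, $S_k$, $\Delta_k(a)$ be the above
quantities for $w=w_k$. By (\ref{cases}), the pair
$(\langle w_k,x\rangle,\langle w_k,x'\rangle)$ agrees with
$(\bar U_k,\bar U_k+S_k)$ in one entry, and differs from it by
$\pm(W\hat\xi)_k$ in the other. As $\eta_k$ is 1-Lipschitz,
$$Z_k(x')-Z_k(x)=\eta_k(\bar U_k+S_k)-\eta_k(\bar U_k)+r_k,\qquad
|r_k|\le|(W\hat\xi)_k| .$$
Since $|\hat\xi_i|\le q_i$, Lemma \ref{coupling} gives
$\sum_k\E\,\bar r_k^{\,2}\le2\|W\|^2H$.

By (\ref{rule}) and $\bar S_k=0$, the conditional expectation of
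$\eta_k(\bar U_k+S_k)-\eta_k(\bar U_k)$ given $x$ is
$\int\Delta_k(a)\,\rho_k(da)$, where $\|\rho_k\|\le1$. By Minkowski's
inequality and Lemma \ref{corner}, its second moment is at most
$756\,\|w_k\|_\infty|w_k|H_{w_k}$. We sum over $k$ and exchange the order of
summation:
$$\sum_k\|w_k\|_\infty|w_k|\,H_{w_k}\ =\
\sum_i\E h_i\sum_{k:\,w_{ki}\ne0}\|w_k\|_\infty|w_k|\ \le\ \kappa(W)H .$$
The lemma follows from the triangle inequality in $L^2$, because
$(\sqrt2\,\|W\|+\sqrt{756\,\kappa})^2\le758\,(\|W\|^2+\kappa)$.
\ \ \ $\Box$

\begin{thm}\label{general}
{\bf (Deviation bound for an arbitrary transform)} \
Let $W$ be a $K\times n$ matrix, let $\eta_1,\ldots,\eta_K$ be rules of
variation at most $V$, and put
$\Gamma=800\,V^2b^2\,(\|W\|^2+\kappa(W))$. For every convex 1-Lipschitz
$\Phi\colon\R^K\to\R$, the variable $F=\Phi(Z(e))$ satisfies
$$\E\exp\big(s(F-\E F)\big)\le\exp(\Gamma s^2/4),\qquad
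\PP(|F-\E F|\ge t)\le2\exp(-t^2/\Gamma)$$
for all $s\in\R$ and $t>0$.
\end{thm}

\noindent {\bf Proof:} Regard $F$ as a function on the cube. As $\Phi$ is
convex and 1-Lipschitz,
$$F(x)-\E[F(x')\mid x]\ \le\ \Phi(Z(x))-\Phi(\E[Z(x')\mid x])\ \le\
\big|Z(x)-\E[Z(x')\mid x]\big| .$$
Taking expectations and using Lemma \ref{transport} in both directions, we get
$|\int F\,d\nu-\E F|\le\sqrt{\Gamma H}$. Now let $d\nu/d\mu$ be proportional
to $\exp(sF)$. Then $H=s\int F\,d\nu-\ln\E\exp(sF)$, so
$$\ln\E\exp\big(s(F-\E F)\big)\ \le\ |s|\sqrt{\Gamma H}-H\ \le\
\Gamma s^2/4 .$$
Markov's inequality with $s=\pm2t/\Gamma$ gives the tail bound.
\ \ \ $\Box$

\subsection{Application to wavelet shrinkage}

In this subsection $W$ is the wavelet matrix and $\theta=Wf$.

\medskip

\noindent {\bf Proof of the main theorem:} Let $\eta_k(s)$ be the result of
soft thresholding $\theta_k+s$ at $\lambda_k$. These rules have variation at
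most 2, and $\tilde y=W^TZ(e)$. The function $z\mapsto\Phi(W^Tz)$ is convex
and 1-Lipschitz. So Theorem \ref{general} applies, and we may take
$$c=\frac1{3200\,(1+\kappa(W))}.$$
By (W2) this is bounded below by a positive constant that depends only on the
wavelet system. The translation-invariant estimate is obtained in the same
way from $\widehat W$, with thresholds $\lambda_k/\sqrt n$, and (W3) gives
the same $c$. For the statement about $\mathcal E$ take $\Phi(z)=|z-f|$.
\ \ \ $\Box$

\medskip

The same proof applies to firm shrinkage and to the garrote, with $V=4$.

The maximum norm is only 1-Lipschitz on $\R^n$, so the main theorem says
little about it until the fine levels have been removed. For smooth signals
the thresholding removes them. We assume that the coefficients of $f$ in the
rows coming from the $\psi_{j,k}$ satisfy
\begin{equation}\label{holder}
|\theta_{j,k}|\ \le\ M\sqrt n\ 2^{-j(\frac12+\alpha)} .
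\end{equation}
For the Haar wavelets this holds whenever
$|f(s)-f(s')|\le M|s-s'|^\alpha$ with $0<\alpha\le1$.

\begin{thm}\label{max}
{\bf (Deviation bound for the maximal error)} \
Assume (\ref{holder}), and assume that the noise has mean zero. Let
$\delta>0$, and let $\tilde y$ be the soft shrinkage estimate (without
averaging over shifts) with threshold $\lambda=b\sqrt{2(2+\delta)\ln n}$ on
the coefficients of the $\psi_{j,k}$. There is a non-random number $m$ such
that for all $t>0$,
$$\PP\left(\Big|\max_i|\tilde y_i-f_i|-m\Big|\ \ge\
\frac{Ct}{\sqrt{\log n}}
\Big(\frac{\log n}n\Big)^{\frac\alpha{1+2\alpha}}\right)
\ \le\ 2\exp(-t^2)+\frac2{n^{1+\delta}} .$$
Here $C$ depends only on $b$, $M$, $\alpha$, $J_0$ and the wavelet system.
\end{thm}

\noindent {\bf Proof:} Let $J_1$ be the least integer greater than $J_0$ with
$M\sqrt n\,2^{-J_1(\frac12+\alpha)}\le\lambda/2$. Then
$2^{J_1}=O((n/\log n)^{1/(1+2\alpha)})$. By Hoeffding's inequality,
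$$\PP(|(We)_k|>\lambda/2)\le2\exp(-\lambda^2/2b^2)=2n^{-2-\delta}.$$
So with probability at least $1-2n^{-1-\delta}$, all coefficients of level
$j\ge J_1$ are set to zero. In that event $\tilde y=W^T\Pi Z(e)$, where $\Pi$
is the projection onto the levels $j<J_1$.

The function $z\mapsto\|W^T\Pi z-f\|_\infty$ is convex. By (W1) and
Cauchy--Schwarz, its Lipschitz constant is at most
$$\Big(\sum_{j<J_1}C_\varphi^3\,2^{j-J}\Big)^{1/2}\ \le\
C_\varphi^{3/2}\sqrt{\frac{2^{J_1}}n}\ =\
O\left(\frac1{\sqrt{\log n}}
\Big(\frac{\log n}n\Big)^{\frac\alpha{1+2\alpha}}\right).$$
Apply Theorem \ref{general} to this function, and let $m$ be its
expectation. \ \ \ $\Box$

\medskip

The main theorem does not extend to {\it hard thresholding}, which keeps a
coefficient if its absolute value exceeds $\lambda$ and deletes it otherwise.
Take the Haar wavelets with $J_0=0$ and $\lambda=b$, and leave the scaling
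coefficient alone. Let $e_1=\pm\frac b2$ with equal probabilities, and let
the other samples be free of noise. Let $\theta_{j,0}=b$ for $0\le j<J$, and
let all other coefficients vanish. If $e_1>0$ these $J$ coefficients are
kept, and $|\tilde y-f|=\frac b2$. If $e_1<0$ they are all deleted, and
$|\tilde y-f|\ge b\sqrt{\log n}$. We do not know whether the main theorem
holds for all Lipschitz rules.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deviation bounds for other transforms}

\subsection{The parameter $\kappa$ is needed}

Theorem \ref{general} bounds the variance of $F$ by $\Gamma/2$. The next
theorem shows that the linear dependence on $\kappa(W)$ cannot be improved.

\begin{thm}\label{sharp}
For every sufficiently large even $m$ there are a matrix $W$ with $W^TW=I$ and
$\kappa(W)=\frac12(1+\sqrt m)$, rules of variation at most 1, and a convex
1-Lipschitz $\Phi$, such that for independent uniform signs $e_i=\pm1$,
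$${\rm Var}\,\Phi(Z(e))\ \ge\ \sqrt m/1600 .$$
Consequently, the main theorem is false for general orthonormal bases: no
constant $c>0$ works for all of them.
\end{thm}

\noindent {\bf Proof:} Let $n=m^4$. Let $\mathcal S$ be the set of vectors in
$\{-1,0,1\}^n$ with exactly $m$ nonzero entries, and let
$\beta^2=n/(2m|\mathcal S|)$. The first $n$ rows of $W$ form $I/\sqrt2$, and
their rule is the identity. The other rows are $\beta s$ for
$s\in\mathcal S$, and their rule is the positive part. By symmetry
$\sum_s\beta^2ss^T=I/2$, so $W^TW=I$. Each column meets $|\mathcal S|m/n$ of
the rows $\beta s$, which gives the stated value of $\kappa(W)$.

In $\{-1,1\}^n$ let $A=\{\sum_ix_i\le0\}$ and $B=\{\sum_ix_i\ge\sqrt n\}$.
Then $\PP(A)\ge\frac12$, and $\PP(B)\ge\frac18$ for large $m$ by the central
limit theorem. For $x\in B$ let $T=\{s\in\mathcal S:\langle s,x\rangle=0\}$.
We have $|T|=\pi_m|\mathcal S|$, where
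$\pi_m=2^{-m}\binom m{m/2}\ge1/\sqrt{2m}$. Define the unit vector
$$u(x)=\frac1{\sqrt2}\Big(\frac x{\sqrt n},\ -\frac{1_T}{\sqrt{|T|}}\Big).$$
Let $x'\in A$. It differs from $x$ in $d\ge\sqrt n/2$ places, and
$$\langle u(x),Z(x)-Z(x')\rangle\ =\ \frac d{\sqrt n}+
\frac\beta{\sqrt{2|T|}}\sum_{s\in T}\langle s,x'\rangle_+ .$$
We show that this is at least $m^{1/4}/10$.

If $d>n/2m$, the first term exceeds $m/2$. Suppose $d\le n/2m$, and draw $s$
uniformly from $T$. Its support is a uniform $m$-subset. It contains exactly
one of the $d$ places with probability at least
$$\frac{md}n-d(d-1)\frac{m(m-1)}{n(n-1)}\ \ge\ \frac{md}{2n}.$$
In that case $\langle s,x'\rangle=\pm2$, and both signs are equally likely.
So the second term is at least
$$\beta\sqrt{\frac{|T|}2}\cdot\frac{md}{2n}\ =\
\frac{d\sqrt{\pi_mm}}{4\sqrt n}\ \ge\ \frac{m^{1/4}}{10}.$$

Now let $\Phi(z)=\max_{x\in B}\langle u(x),z-Z(x)\rangle$. This function is
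convex and 1-Lipschitz. We have $\Phi\circ Z\ge0$ on $B$, and
$\Phi\circ Z\le-m^{1/4}/10$ on $A$. Hence the variance is at least
$\PP(A)\PP(B)\sqrt m/100$.

For the last assertion, add columns to $W$ to obtain an orthogonal matrix $Q$,
and let the additional samples be free of noise. For the first $n$ rows take
the threshold and the signal coefficient equal to 0. For the other rows take
both equal to $\sqrt n$. Since $|We|=\sqrt n$, the soft thresholded
coefficients are exactly $Z(e)$. So $\Phi(Q\tilde y)$ has variance at least
$\sqrt m/1600$, while $b=2$. \ \ \ $\Box$

\subsection{The mean square error in any orthonormal basis}

The Euclidean error does not need localization. Its square is a difference of
two convex functions whose gradients are controlled by the error itself.

\begin{thm}\label{euclid}
Let $W$ be any orthogonal matrix, let $\tilde y$ be obtained by soft
thresholding with deterministic thresholds, and let $m$ be a median of
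$R=|\tilde y-f|=\sqrt n\,\mathcal E$. Then for all $t>0$,
$$\PP(|R-m|\ge bt)\ \le\ 16\exp(-t^2/256).$$
\end{thm}

\noindent {\bf Proof:} Consider a coefficient with true value $\theta\ge0$ and
threshold $\lambda$; the case $\theta<0$ is symmetric. As a function of the
noise coefficient $s$, its error is
$$r(s)=\left\{\begin{array}{ll}
s+\lambda & \mbox{if } s\le-\lambda-\theta,\\
-\theta & \mbox{if } -\lambda-\theta\le s\le\lambda-\theta,\\
s-\lambda & \mbox{if } s\ge\lambda-\theta .
\end{array}\right.$$
The derivative of $r^2$ is nondecreasing, except possibly for a drop of
$2\theta$ at $\lambda-\theta$. Let $\ell(s)=2\theta(\lambda-\theta-s)_+$.
Then $\ell$ and $r^2+\ell$ are convex. Since $|r|\ge\theta$ to the left of
$\lambda-\theta$, their right derivatives are at most $4|r|$ in absolute
value. We sum over the coefficients and use the orthogonality of $W$. As
functions of the noise vector,
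$$R^2=G_1-G_2,$$
where $G_1$ and $G_2$ are convex, and at each point $x$ each has a subgradient
of norm at most $4R(x)$. Put $G=G_1+G_2$, so that $2G_1=G+R^2$ and
$2G_2=G-R^2$.

Let $A=\{R\le a\}$ and $B=\{R\ge a+bt\}$ be subsets of
$[-\frac b2,\frac b2]^n$ of positive probability. Let $g_A$ and $g_B$ be
conditional medians of $G$ on $A$ and on $B$. We choose two sets and an index
$j$ as follows.

\smallskip

If $g_B\ge g_A$: \ $X=B\cap\{G\ge g_B\}$, \ $X'=A\cap\{G\le g_A\}$, \ $j=1$.

If $g_B<g_A$: \ $X=A\cap\{G\ge g_A\}$, \ $X'=B\cap\{G\le g_B\}$, \ $j=2$.

\smallskip

\noindent In both cases $\PP(X)\PP(X')\ge\frac14\PP(A)\PP(B)$, and for
$x\in X$, $x'\in X'$,
$$G_j(x)-G_j(x')\ \ge\ \frac12\,|R(x)^2-R(x')^2|\ \ge\
\frac{bt}2\,\big(R(x)+R(x')\big)\ >\ 0 .$$
Let $\beta$ be a subgradient of $G_j$ at $x$ with $|\beta|\le4R(x)$. The left
side is at most $b\sum_i|\beta_i|\,I(x_i\ne x_i')$. So $\beta\ne0$, and
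$d_T(x,X')\ge t/8$. By Theorem \ref{tal},
$$\PP(A)\,\PP(B)\ \le\ 4\exp(-t^2/256).$$
Taking $a=m$ and $a=m-bt$ bounds the two tails. \ \ \ $\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%
\bigskip

\bigskip

\noindent {\large \bf Appendix}

\bigskip

\noindent {\bf Proof of Lemma \ref{wav}}

\medskip

\noindent The bounds on size and support give
$\|\varphi_{J,i}\|_1=O(2^{-J/2})$. Hence
$$|\langle\psi_{j,k},\varphi_{J,i}\rangle|\ \le\
\|\psi_{j,k}\|_\infty\|\varphi_{J,i}\|_1\ =\ O(2^{(j-J)/2}),$$
and the same holds for $\varphi_{J_0,k}$. The support of $\varphi_{J,i}$ meets
$O(1)$ supports of each level $j<J$. This proves (W1).

The rows of $W$ are unit vectors, so
$\kappa(W)\le C_\varphi^2\sum_{r\ge1}2^{-r/2}=(1+\sqrt2)\,C_\varphi^2$. For the
Haar wavelets, with $L=J-J_0$, we have
$\kappa(W)=\sum_{r=1}^L2^{-r/2}+2^{-L/2}\le1+\sqrt2$. This proves (W2).

Each $WP^s$ is orthogonal, so $\widehat W^T\widehat W=I$. Permuting columns
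does not change $\kappa$, and each of the $n$ blocks contributes at most
$\kappa(W)/n$ to the sum defining $\kappa(\widehat W)$. This proves (W3).
\ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Lemma \ref{anti}}

\medskip

\noindent Since $|U_i-\E U_i|\le1$, the bound in Theorem \ref{BE} is at most
$1/\sqrt v$. The function $g(u)=1/(1+(u-a)^2)$ has total variation 2 and
integral $\pi$. Integration by parts shows that $\E g(U)$ is within
$2/\sqrt v$ of the expectation of $g$ under the normal law. The latter is at
most $\pi/\sqrt{2\pi v}<2/\sqrt v$. \ \ \ $\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
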